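\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\se}{\mathsf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Heterogeneous electrical synapses of fixed total weight induce oscillations\\ in strongly coupled FitzHugh--Nagumo networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical, resting FitzHugh--Nagumo neurons coupled by Gaussian electrical synapses, each neuron receiving the same total weight. The weights may be frozen, fluctuate as white noise, or both. We let the network size and then the coupling strength tend to infinity, with the disorder at a fixed distance above the instability threshold. We prove that a network leaving rest is then described, on bounded time windows, by three ordinary differential equations, which are the same for frozen and for fluctuating weights. For an open set of cells with slow recovery, these equations pass from rest to large oscillations and then to a stationary mean as the disorder grows. At large finite coupling we construct exactly periodic mean-field solutions: near the large cycles if a fixed positive share of the disorder is noise, and phase-locked ones near Hopf points if all of it is frozen.
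\end{abstract}

\maketitle

Synapses between neurons of the same type differ from one another and change over time. Network models account for this in two ways:\\
\indent (i) by \emph{quenched heterogeneity}, where the weights are drawn once and then frozen;\\
\indent (ii) by \emph{synaptic noise}, where the weights fluctuate rapidly and independently.\\
The first is a classical source of chaos~\cite{SCS}. Hermann and Touboul~\cite{HT} found that both can also create a rhythm. They analyzed noisy firing-rate networks through exact moment equations and observed the same effect in simulations of quenched ones. They also simulated FitzHugh--Nagumo (FN) neurons with random electrical synapses. As the disorder grew, rest gave way to collective oscillations, and then to irregular activity with a stationary mean. They interpreted this with a Gaussian approximation of constant variance, and asked why the oscillations appear so consistently and why (i) and (ii) behave alike.

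Collective oscillations of resting FN neurons have since been proved by Lu\c{c}on and Poquet~\cite{LP}, for homogeneous weights and external noise (see also~\cite{QT,FV}). For quenched weights the limit equation is not Markovian. It has been derived under various assumptions~\cite{BG,CT,T26}, but we know of no theorem on its oscillations for excitable cells.

In this Letter we answer both questions for the FN network in the limit of strong coupling, when every neuron receives the same total weight. The voltage becomes Gaussian, and its variance obeys an equation of its own. The resulting three-dimensional system is the same for (i), for (ii) and for their mixtures (Theorem~\ref{th:red}). For an open set of cells it has the three regimes reported in~\cite{HT} (Theorem~\ref{th:ode}). Under a nondegeneracy condition, and one further condition when there is no noise, its cycles persist as exactly periodic mean-field solutions at finite coupling (Theorem~\ref{th:per}).

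After a translation of the variables, the network of~\cite{HT} reads
\begin{equation}\label{eq:net}
\dot v^i=f(v^i)-w^i+\sum_{j=1}^N J_{ij}(v^j-v^i),\qquad \dot w^i=a(bv^i-w^i+\beta),\qquad f(v)=rv-v^3 .
\end{equation}
We assume $a,\beta>0$ and $b>r>0$, so that an isolated cell has a single equilibrium $(x_*,y_*)$, with $x_*<0$. We also assume
\[
\delta_c:=-f'(x_*)>0,
\]
which makes it stable. The cell simulated in~\cite{HT} has $(a,b,r,\beta)=(0.4,2,1,1.5)$ and $\delta_c\approx1.225$. The weights are
\[
J_{ij}=\frac{\bar J}{N}+\frac{\sigma}{\sqrt N}\Big(\xi_{ij}-\frac1N\sum_k\xi_{ik}\Big)+\frac{\nu}{\sqrt N}\Big(\dot B^{ij}-\frac1N\sum_k\dot B^{ik}\Big),
\]
with independent standard Gaussian variables $\xi_{ij}$ and independent It\^o white noises $\dot B^{ij}$. Thus $\sigma$ measures (i) and $\nu$ measures (ii). As in~\cite{HT}, the weights are not symmetric and take both signs.

Unlike~\cite{HT}, we have imposed $\sum_jJ_{ij}=\bar J$, as is done for rate networks in~\cite{RA,GPTW}. Without a constraint of this kind, rest has no positive stability threshold in large quenched networks. Indeed, let $\mathbf G=(\xi_{ij}/\sqrt N)$. The eigenvalue distribution of $\mathbf G-\operatorname{diag}(\mathbf G\mathbf 1)$ converges to a law whose support is unbounded in both real directions~\cite{BCC}. A mode is unstable once its coupling eigenvalue has real part larger than $a+\delta_c$. With independent weights, rest is therefore unstable with probability tending to one, for every $\sigma>0$.

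The mean-field equation of~\eqref{eq:net} is
\begin{equation}\label{eq:mf}
dv_t=\big[f(v_t)-w_t+\bar J(x_t-v_t)+\sigma\eta_t\big]dt+\nu\lambda_t\,dB_t,\qquad \dot w_t=a(bv_t-w_t+\beta).
\end{equation}
Here $x_t=\E v_t$, $\lambda_t^2=\operatorname{Var}v_t$, and $\eta$ is a centered Gaussian process with covariance $\operatorname{Cov}(v_t,v_s)$. The process $\eta$, the Brownian motion $B$ and the initial state are independent. For solutions on the whole time axis, $\eta$ and $B$ are independent. We write $y_t=\E w_t$ and $X_t=(x_t,y_t,\lambda_t)$.

\begin{proposition}\label{pr:mf}
Let the initial voltages be i.i.d.\ Gaussian, independent of the weights, and let the recovery variables start from a common deterministic value. Then~\eqref{eq:mf} has a solution with the following property. As $N\to\infty$, the empirical law of the states $(v^i,w^i)$ at any finite set of times converges to the law of this solution, in probability, in quadratic Wasserstein distance.
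\end{proposition}

\begin{proof}
Let $\mathcal F_0$ be generated by $B$ and by an independent standard Gaussian variable $\zeta$, which carries the initial voltage. Let $\mathcal F_{-1}$ be trivial. Obtain $\mathcal F_{n+1}$ from $\mathcal F_n$ by adjoining an independent isonormal Gaussian process indexed by $L^2(\mathcal F_n)\ominus L^2(\mathcal F_{n-1})$. Together these processes define a linear isometry
\[
W:\mathcal H\to\mathcal H,\qquad \mathcal H=\{\text{centered elements of }L^2(\mathcal F_\infty)\},
\]
whose range is a Gaussian space independent of $\mathcal F_0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\Pi$ for centering. It suffices to solve~\eqref{eq:mf} with $\eta_t=W\Pi v_t$.

Let $\mathcal A_t$ be the smallest $\sigma$-field that contains $\zeta$ and the increments of $B$ before $t$, and whose centered $L^2$ space is stable under $W$. If $\Delta B$ is an increment after $t$, then
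\begin{equation}\label{eq:indep}
W^n\Delta B\ \text{ is independent of }\mathcal A_t\ \text{ for all }n\ge0 .
\end{equation}
This is clear for $n=0$. If it holds for $n$, then $W^{n+1}\Delta B$ is orthogonal to $W\Pi L^2(\mathcal A_t)$, and these variables are jointly Gaussian and independent of $\mathcal F_0$. So it holds for $n+1$.

Let $f_R$ be $f$ continued by constants outside $[-R,R]$. With $f_R$ in place of $f$, Picard iteration in $L^2$ gives an adapted solution, and the Euler scheme converges to it. Since $f_R'\le r$, its second moments are bounded on $[0,T]$ uniformly in $R$. So are all its moments, because $\eta$ is Gaussian. Next, $f'\le r$, $\|W\|=1$, and the standard deviation is $1$-Lipschitz in $L^2$. It\^o's formula and Gronwall's lemma thus give a \emph{stability estimate}: if two adapted processes with the same initial state solve~\eqref{eq:mf} up to residuals in the drift and diffusion coefficients, their $L^2$ distance on $[0,T]$ is at most a constant times the $L^2$ norm of the residuals. Hence the truncated solutions converge to a solution as $R\to\infty$. Its law does not depend on the choice of $W$, since this is true of the Euler scheme.

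In the network, the quenched input is $\sigma\mathbf G$ applied to the centered voltage vector. The noise input equals $\nu$ times the empirical standard deviation times $dB^i$, for independent Brownian motions $B^i$. Run the Euler scheme of the truncated network, with the empirical mean and standard deviation replaced by their values in the mean-field scheme. This computation starts from i.i.d.\ Gaussian data and uses finitely many coordinatewise Lipschitz maps and products $\mathbf G\phi^j$. For such computations, empirical averages of polynomially bounded functions converge. The limit is obtained by replacing the $\mathbf G\phi^j$ by centered Gaussian variables of covariance $\E[\phi^j\phi^l]$, independent of the data (\cite[Theorem~5.4]{Yang}, proved by the conditioning method of~\cite{Bolt}). This is the mean-field scheme.

By H\"older's inequality, the residual of the interpolated scheme in~\eqref{eq:net} is bounded in terms of $\|\mathbf G\|$, such averages, and the Brownian oscillations over one step. Its empirical $L^2$ norm tends to zero in probability as $N\to\infty$, then the step tends to $0$, then $R\to\infty$. The event $\|\mathbf G\|\le3$ has probability tending to one. On it, the stability estimate holds in the empirical norm with a constant independent of $N$. Applying it up to the time at which the integrated residual exceeds a small threshold proves the claim.
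\end{proof}

We now let the coupling be strong. The two kinds of disorder will act only through the combination
\begin{equation}\label{eq:K}
K=\sqrt{\sigma^2+\nu^4/4}.\qquad\text{Write}\quad \sigma=K\cos\theta,\quad \nu^2=2K\sin\theta,\quad \delta=K-\bar J .
\end{equation}
Purely quenched networks have $\theta=0$, and purely noisy ones have $\theta=\pi/2$. Let $F(x,\lambda)=\E f(x+\lambda\zeta)=(r-3\lambda^2)x-x^3$. The reduced system, written $\dot X=\mathcal V_\delta(X)$, is
\begin{equation}\label{eq:ode}
\dot x=F(x,\lambda)-y,\qquad \dot y=a(bx-y+\beta),\qquad \dot\lambda=c\,\lambda,\qquad c=\delta+F_x(x,\lambda)=\delta+r-3x^2-3\lambda^2 .
\end{equation}
The first two equations are the Gaussian approximation of~\cite{HT}, once the term $+3\mu_v$ in its Eq.~(4) is corrected to $-3\mu_v$. The third replaces the assumption of constant variance. The rest point $X_{\rm rest}=(x_*,y_*,0)$ is stable for $\delta<\delta_c$. For $\delta>\delta_c$ it has a one-dimensional unstable manifold. We denote by $X^*_t=(x^*_t,y^*_t,\lambda^*_t)$ the orbit on this manifold with $\lambda^*>0$.

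\begin{theorem}\label{th:red}
Fix $\theta\in[0,\pi/2]$, $\delta\in\R$ and $m>0$. Consider the solution of Proposition~\ref{pr:mf} with $v_0=x_*+K^{-m}\zeta$ and $w_0=y_*$, and let $K\to\infty$.

(a) If $\delta<\delta_c$, then $\sup_{t\ge0}|X_t-X_{\rm rest}|\to0$.

(b) If $\delta>\delta_c$, there are times $t_K=O(\log K)$ such that $X_{t_K+t}\to X^*_t$, locally uniformly in $t\in\R$. Moreover $w_{t_K+t}\to y^*_t$ in $L^2$. The voltages $v_{t_K+t}$ at finitely many distinct times $t$ converge in law to independent Gaussian variables with means $x^*_t$ and standard deviations $\lambda^*_t$.

(c) Suppose in addition that $\theta>0$ and that $X^*$ converges to a hyperbolic attracting cycle $\mathcal O\subset\{\lambda>0\}$. Then $\dot X=\mathcal V_\delta(X)+O(K^{-1/2})$ uniformly for $t\ge t_K$, and $\limsup_{t\to\infty}\operatorname{dist}(X_t,\mathcal O)=O(K^{-1/2})$.
\end{theorem}

The proof works with the fluctuations $u=v-x$ and $z=w-y$ as curves in $\mathcal H$. We have $\dot x=\E f(x+u)-y$, $\lambda=\|u\|$, and
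\begin{equation}\label{eq:u}
du=(Au+g)\,dt+\nu\ell\,dB,\qquad \dot z=a(bu-z),\qquad A=\sigma W-K,\qquad g=\delta u+\Pi f(x+u)-z,
\end{equation}
with $\ell=\lambda$, $u_0=\lambda_0\zeta$ and $z_0=0$. For later use we also allow $x$ and $\ell\ge0$ in~\eqref{eq:u} to be prescribed continuous functions. Put $S_t=e^{tA}$, so that $\|S_t\|\le e^{-(K-\sigma)t}$. Let $\mathcal B$ be the Gaussian space spanned by $\zeta$ and $B$. Below, $K$ is large. Constants may depend on the cell, on $\theta$, on a bound for $|\delta|$ and on a bound $R$, but not on $K$ or on the length of the time interval.

\begin{lemma}\label{le:gauss}
Suppose that on $[0,t_1]$ a continuous function $\Lambda>0$ satisfies
\[
|x|,\Lambda\le R,\qquad \lambda,\ell\le2\Lambda,\qquad \Lambda_s\le R\Big(\frac{1+Kt}{1+Ks}\Big)^{1/4}\Lambda_t\quad(s\le t).
\]
Then there is a Gaussian process $\hat u_t\in\mathcal B\oplus\operatorname{ran}W$ with $\|u-\hat u\|_{L^8}\le C\Lambda/K$. Moreover $\E f(x+u)=F(x,\lambda)+O(1/K)$ and
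\begin{equation}\label{eq:split}
g=c\,u+h+\varrho-z,\qquad h\perp\mathcal B\oplus\operatorname{ran}W,\qquad \|h\|\le C\Lambda,\qquad\|\varrho\|\le C\Lambda/K .
\end{equation}
\end{lemma}

\begin{proof}
Since $\Lambda_s\le R(t/s)^{1/4}\Lambda_t$, we have $k\int_0^te^{-k(t-s)}\Lambda_s^j\,ds\le C\Lambda_t^j$ for $j=1,2$ and all $k>0$. Hence
\[
\hat u_t=e^{-Kt}u_0+\int_0^te^{-K(t-s)}\big(\sigma Wu_s\,ds+\nu\ell_s\,dB_s\big)
\]
is $O(\Lambda_t)$ in $L^2$ and, being Gaussian, in every $L^p$. The difference $\varphi=u-\hat u$ solves $\dot\varphi=-K\varphi+g$ with $\varphi_0=0$. Write
\[
g=\big[f(x+\hat u+\varphi)-f(x+\hat u)\big]+\big[f(x+\hat u)-f(x)\big]-\E\big[f(x+u)-f(x)\big]+\delta u-z .
\]
The product of the first bracket with $\varphi^7$ is at most $r\varphi^8$. As long as $\|\varphi\|_{L^8}\le\Lambda$, the other terms are $O(\Lambda)$ in $L^8$. Thus $\frac d{dt}\|\varphi\|_{L^8}\le-(K-r)\|\varphi\|_{L^8}+C\Lambda$. This gives $\|\varphi\|_{L^8}\le C\Lambda/K$, so the provisional bound never fails. Finally, with $\hat\lambda=\|\hat u\|$,
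\[
f(x+\hat u)=F(x,\hat\lambda)+F_x(x,\hat\lambda)\hat u+h,\qquad h=-3x(\hat u^2-\hat\lambda^2)-(\hat u^3-3\hat\lambda^2\hat u).
\]
These Hermite polynomials are centered and orthogonal to the whole Gaussian space. Replacing $(\hat u,\hat\lambda)$ by $(u,\lambda)$ in the other terms costs $O(\Lambda/K)$ in $L^2$.
\end{proof}

Splitting a nonlinearity into a linear part and an uncorrelated remainder is familiar in the theory of random networks, see for instance~\cite{Clark}. Here the remainder $h$ is not small, and we must show that it has no effect. We start with networks that have some synaptic noise, for which $S_t$ decays at a rate of order $K$.

\begin{lemma}\label{le:noise}
Let $\theta>0$ and assume the hypotheses of Lemma~\ref{le:gauss} with $\Lambda$ nondecreasing. Then $\|z\|\le CK^{-1/2}\Lambda$, and $|\langle u_t,u_s\rangle|\le C\Lambda_t^2(e^{-(K-\sigma)(t-s)}+K^{-1})$ for $s\le t$. The numbers $m_n=\langle u,W^{|n|}u\rangle$, $n\in\Z$, satisfy
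\begin{equation}\label{eq:m}
\dot m_n=\sigma(m_{n+1}+m_{n-1})-2Km_n+\nu^2\ell^2\,\mathbf 1_{n=0}+E_n,
\end{equation}
where $E_n=\langle g,W^{|n|}u\rangle+\langle u,W^{|n|}g\rangle=2c\,m_n+O(K^{-1/2}\Lambda^2)$ uniformly in $n$. If $\ell=\lambda$ and $\Lambda_t=\max_{s\le t}\lambda_s$, then $\lambda_t\asymp\lambda_0$ for $t\le K^{-1/2}$, and afterwards
\begin{equation}\label{eq:var}
\tfrac{d}{dt}\lambda^2=2c\lambda^2+O(K^{-1/2}\Lambda^2).
\end{equation}
\end{lemma}

\begin{proof}
Since $\|g\|\le C\Lambda$, Duhamel's formula gives $u=u^{(0)}+O(\Lambda/K)$, where
\[
u^{(0)}_t=S_tu_0+\nu\int_0^tS_{t-s}\,\ell_s\,dB_s\ \in\ \bigoplus_{j\ge0}W^j\mathcal B .
\]
We have $\langle u^{(0)}_t,u^{(0)}_s\rangle=\langle S_{t-s}u^{(0)}_s,u^{(0)}_s\rangle$. This gives the covariance bound, and the bound on $z_t=ab\int_0^te^{-a(t-s)}u_s\,ds$ follows. Equation~\eqref{eq:m} follows from~\eqref{eq:u}, \eqref{eq:indep} and $W^*W=1$. Both $h$ and $\mathcal B$ lie in $\ker W^*$, and $h\perp\mathcal B$. Hence $W^nh\perp W^j\mathcal B$ for all $n,j$. With~\eqref{eq:split}, this gives the estimate of $E_n$.

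Let $\rho=\cos\theta/(1+\sin\theta)<1$. Then $\sigma(1+\rho^2)=2K\rho$ and $2\sigma\rho=2K-\nu^2$. When $\ell^2=m_0$, these identities show that the substitution $d_n=m_{n+1}-\rho m_n$, $n\ge0$, turns~\eqref{eq:m} into the equivalent system
\begin{align}
\dot m_0&=2\sigma d_0+E_0,\label{eq:m0}\\
\dot d_n&=\sigma(d_{n+1}+d_{n-1})-2Kd_n+E_{n+1}-\rho E_n,\qquad d_{-1}:=-\rho d_0 .\label{eq:d}
\end{align}
The homogeneous part of~\eqref{eq:d} contracts the supremum norm at rate $2(K-\sigma)$, and the forcing is $2cd_n+O(K^{-1/2}\Lambda^2)$. Hence $\sup_n|d_n|\le C\Lambda^2(e^{-(K-\sigma)t}+K^{-3/2})$, and~\eqref{eq:m0} gives~\eqref{eq:var}.

For the initial layer, put $Q=\sum_n\rho^{|n|}m_n=(1-\rho^2)\|(1-\rho W)^{-1}u\|^2\asymp\lambda^2$. The same two identities give $\dot Q=\sum_n\rho^{|n|}E_n=O(\Lambda^2)$. So $Q_t\asymp Q_0$ for $t\le K^{-1/2}$.
\end{proof}

We next treat purely quenched networks. Now $S_t=\sum_n\pi_n(Kt)W^n$, with the Poisson weights $\pi_n(s)=e^{-s}s^n/n!$. This semigroup has norm one, so the previous argument fails. Orthogonality replaces decay. The spaces $W^n\ker W^*$ are mutually orthogonal, $\int_0^\infty\pi_n=1$ and $\sum_n\pi_n=1$. By the Cauchy--Schwarz inequality, every curve $\phi_s\in\ker W^*$ satisfies
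\begin{equation}\label{eq:key}
\Big\|\int_0^tS_s\phi_s\,ds\Big\|^2=\sum_n\Big\|\int_0^t\pi_n(Ks)\phi_s\,ds\Big\|^2\le\frac1K\int_0^t\|\phi_s\|^2ds .
\end{equation}
In terms of the modified Bessel function $I_0$, we also have
\begin{equation}\label{eq:bessel}
p(t):=\|S_t\zeta\|^2=e^{-2Kt}I_0(2Kt)\asymp(1+Kt)^{-1/2},\qquad
\langle S_t\zeta,S_s\zeta\rangle=e^{-K(\sqrt t-\sqrt s)^2}p(\sqrt{ts}),
\end{equation}
and $p(t)\sim(4\pi Kt)^{-1/2}$ as $Kt\to\infty$.

\begin{lemma}\label{le:frozen}
Let $\theta=0$, $\Gamma_t=\lambda_0\exp\int_0^tc$ and $\Lambda_t=\Gamma_t\sqrt{p(t)}$. Suppose that $t_1\le R\log K$, that $|x|,\Lambda\le R$ on $[0,t_1]$, and that $\int_0^{t_1}\max(-c,0)\le R$. Then on $[0,t_1]$
\[
\|u_t-\Gamma_tS_t\zeta\|+\|z_t\|\le K^{-1/5}\Lambda_t .
\]
In particular $\lambda=(1+o(1))\Lambda$, and Lemma~\ref{le:gauss} applies.
\end{lemma}

\begin{proof}
By continuity we may assume $\lambda\le2\Lambda$. We have $\Gamma_s\le e^R\Gamma_t$ for $s\le t$, so Lemma~\ref{le:gauss} applies with a larger $R$. Decompose $u=u^{(0)}+u^{(1)}+u^{(2)}$, with
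\[
u^{(0)}_t=\Gamma_tS_t\zeta,\qquad u^{(1)}_t=\int_0^t\frac{\Gamma_t}{\Gamma_s}S_{t-s}h_s\,ds .
\]
Let $z^{(j)}_t=ab\int_0^te^{-a(t-s)}u_s^{(j)}ds$. Since $h_s$ and $\zeta$ lie in $\ker W^*$, inequality~\eqref{eq:key} gives
\[
\|u^{(1)}_t\|^2\le\frac{C\Gamma_t^2}{K}\int_0^tp\le\frac{Ct}{K}\Lambda_t^2,\qquad
\|z^{(0)}_t\|^2\le\frac{C\Gamma_t^2}{K}\le C\Big(\frac{1+t}{K}\Big)^{1/2}\Lambda_t^2 .
\]
The bound on $u^{(1)}$ also holds for $z^{(1)}$. So $\psi=\varrho-z^{(0)}-z^{(1)}$ satisfies $\|\psi_t\|\le C((1+t)/K)^{1/4}\Lambda_t$. The remainder starts from zero and solves
\[
\dot u^{(2)}=(A+c)u^{(2)}-z^{(2)}+\psi,\qquad \dot z^{(2)}=a(bu^{(2)}-z^{(2)}).
\]
As $\langle A\phi,\phi\rangle\le0$, the quantity $Y=(\|u^{(2)}\|^2+\|z^{(2)}\|^2/ab)^{1/2}$ satisfies $\dot Y\le\max(c,0)Y+\|\psi\|$. Hence
\[
Y_t\le e^R\int_0^t\frac{\Gamma_t}{\Gamma_s}\|\psi_s\|\,ds\le C(1+t)^{5/4}K^{-1/4}\Lambda_t .
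\]
Since $t\le R\log K$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:red}]
Whenever Lemma~\ref{le:gauss} applies, the first two equations of~\eqref{eq:ode} hold up to $O(1/K)$. The isolated cell is linearly stable. So, as long as $\lambda$ stays below a small constant $\lambda^\circ$,
\begin{equation}\label{eq:near}
|x-x_*|+|y-y_*|+|c-(\delta-\delta_c)|\le C\big(\max_{s\le t}\lambda_s^2+1/K\big).
\end{equation}

(a) Here $c$ is negative and bounded away from zero. If $\theta>0$, \eqref{eq:var} shows that the running maximum of $\lambda$ stops increasing after the initial layer. If $\theta=0$, apply Lemma~\ref{le:gauss} with $\Lambda\equiv\lambda_0$. Since $\langle u,h\rangle=\langle u-\hat u,h\rangle$,
\[
\tfrac12\tfrac{d}{dt}\big(\lambda^2+\|z\|^2/ab\big)\le c\lambda^2-\|z\|^2/b+C\lambda_0^2/K,
\]
so $\lambda\le\lambda_0$ for all time. In both cases~\eqref{eq:near} gives the claim.

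(b) Let $t_K$ be the first time at which $\lambda=\lambda^\circ$. Before $t_K$, the rate $c$ lies between two positive constants. If $\theta>0$, the bound $\Lambda\le C\lambda$ holds after the initial layer. By~\eqref{eq:var} it makes $\lambda$ increase, so it persists, and $\dot\lambda/\lambda=c+O(K^{-1/2})$. If $\theta=0$, Lemma~\ref{le:frozen} gives $\lambda_t\sim K^{-m}\sqrt{p(t)}\exp\int_0^tc$ up to time $\min(t_K,R\log K)$, for any fixed $R$. In both cases $t_K\to\infty$ and $t_K=O(\log K)$.

Fix $T$ and a large $R$. Stop the solution at $t_K+T$, or earlier if $|x|$, $\Lambda$ or $\int_0^t\max(-c,0)$ reaches $R$. From time $t_K-T$ until it is stopped,
\[
\lambda_t=(1+o(1))\,\lambda^\circ\exp\int_{t_K}^tc .
\]
For $\theta>0$ this follows from~\eqref{eq:var}, which keeps $\Lambda/\lambda$ bounded. For $\theta=0$ it follows from Lemma~\ref{le:frozen} and $p(t)/p(t_K)\to1$. Thus the shifted trajectories have locally uniform subsequential limits, and these solve~\eqref{eq:ode}. By~\eqref{eq:near}, a limit stays near $X_{\rm rest}$ at all negative times, so it lies on the unstable manifold. It is therefore $X^*$, with the time origin fixed by $\lambda^*_0=\lambda^\circ$. If $R$ exceeds the values of the three stopping quantities along $X^*$ up to time $T$, early stopping does not occur for large $K$. The statements on $v$ and $w$ follow from Lemmas~\ref{le:gauss}--\ref{le:frozen} and~\eqref{eq:bessel}.

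(c) By~\eqref{eq:var}, $\dot X=\mathcal V_\delta(X)+O(K^{-1/2})$ after $t_K$, for as long as $X$ stays in a compact subset of $\{\lambda>0\}$. By (b), $X$ enters any given neighborhood of $\mathcal O$. Since $\mathcal O$ attracts exponentially, there is a time $T$ over which the flow halves the distance to $\mathcal O$ in a neighborhood of it. Hence $\operatorname{dist}(X_{t+T},\mathcal O)\le\frac12\operatorname{dist}(X_t,\mathcal O)+CK^{-1/2}$, and we iterate.
\end{proof}

The reduced system shows where the oscillations come from. When the voltages are dispersed, their variance adjusts towards $c=0$. Eliminating $\lambda$ by this relation replaces $f$ by the reversed cubic
\[
\Phi(x)=2x^3-\delta x,\qquad |x|<x_\delta:=\sqrt{(\delta+r)/3}.
\]
This branch joins the graph of $f$ at $-x_\delta$. There its slope is $\delta+2r>0$, whereas $f'(-x_\delta)=-\delta<0$. So, for every cell and every $\delta>0$, the dispersed branch starts out unstable. It becomes stable only past the fold at $-x_f$, where $x_f=\sqrt{\delta/6}$. This creates a hysteresis loop between synchronized and dispersed states, which a slow recovery variable can travel around. Define $\delta_H>0$ by
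\[
(b+2\delta_H/3)\sqrt{\delta_H/6}=\beta .
\]

\begin{theorem}\label{th:ode}
For $\delta>\delta_c$, system~\eqref{eq:ode} has exactly one equilibrium $X_e$ with $\lambda>0$. In what follows, ``$a$ small'' means small with the other parameters fixed.

(a) If $\delta>\max(\delta_c,\delta_H)$, then $X_e$ is asymptotically stable. If also $y_*>0$ and $a$ is small, $X^*$ converges to $X_e$.

(b) If $\delta_c<\delta<\delta_H$ and $a$ is small, the stable manifold of $X_e$ is a curve. Along every solution with $\lambda>0$ off this curve, $x_t$ is bounded and has no limit as $t\to\infty$.

(c) If $\delta_c<\delta<\delta_H$, $y_*>0$ and $a$ is small, $X^*$ converges to a hyperbolic attracting cycle in $\{\lambda>0\}$. Its period is of order $1/a$, and $x$ varies along it by more than $x_\delta-x_f$.

(d) If $\delta_c<\delta_H$ and $a$ is small, $X_e$ undergoes a Hopf bifurcation with transversal crossing at some $\delta>\delta_c$. This also holds for the cell $(a,b,r,\beta)=(0.4,2,1,1.5)$ of~\cite{HT}.

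The inequality $\delta_c<\delta_H$ holds whenever $b\ge r+3x_*^2$.
\end{theorem}

For example, $r=1$, $b=5$ and $x_*=-1.1$ give $y_*=0.231$, $\delta_c=2.63$ and $\delta_H\approx3.60$.

\begin{proof}
Equilibria with $\lambda>0$ correspond to zeros of the cubic $\Psi(x)=\Phi(x)-bx-\beta$ in $(-x_\delta,x_\delta)$. For $\delta>\delta_c$ we have $-x_\delta<x_*$. Since $\Phi=f$ at $\pm x_\delta$, it follows that $\Psi(-x_\delta)>0$, $\Psi(0)<0$ and $\Psi(x_\delta)<0$. So $\Psi$ has one zero on each side of the interval and a single zero $x_e$ inside, with $x_e<0$ and $\Psi'(x_e)<0$.

Put $D=\Phi'(x_e)<b$. As $\Psi(-x_f)=(b+2\delta/3)x_f-\beta$, the sign of $D$ is that of $\delta_H-\delta$. Implicit differentiation gives $dx_e/d\delta>0$, hence $dD/d\delta<0$. If $b\ge r+3x_*^2$ and $\delta=\delta_c$, then $\Psi$ vanishes at $x_*$ and decreases on $[x_*,0]$. So $\Psi(-x_f)<0$, which is the last assertion.

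With $P=6\lambda_e^2$ and $\tau=\delta+P$, the characteristic polynomial at $X_e$ and its Hurwitz determinant are
\[
\mu^3+(a+\tau)\mu^2+(a\tau+ab-PD)\mu+aP(b-D),\qquad \Delta=a(a+\tau)(\tau+b)-abP-\tau PD .
\]
If $D\le0$, then $\Delta>0$ and $X_e$ is stable. If $D>0$ and $a$ is small, then $\Delta<0$, so one root is negative and two have positive real part. Solutions are bounded, because $x^2+\lambda^2+y^2/ab$ decreases outside a compact set. If $x_t$ converges, so do $y_t$ and $\lambda_t$, and the limit is an equilibrium. When $\lambda>0$ it cannot be $X_{\rm rest}$, near which $\lambda$ grows. This proves (b).

As $a\to0$, $\Delta\to-\tau PD$ in $C^1$ as a function of $\delta$. So $\Delta$ has a simple zero near $\delta_H$, which is a transversal Hopf point. For the cell of~\cite{HT}, use the parameter $s=-x_e\in[0.58,0.59]$. Then
\[
\delta=2s^2-2+\frac3{2s},\qquad\tau=\frac9{2s}-4,\qquad P=\frac3s-2-2s^2,\qquad D=4s^2+2-\frac3{2s}.
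\]
Here $d\delta/ds<0$ and $\delta>1.238>\delta_c$. The values of $\Delta$ at the endpoints are $0.44\ldots$ and $-0.21\ldots$ In
\[
d\Delta/ds=\tau'\,[a(2\tau+a+b)-PD]-P'(\tau D+ab)-\tau PD',
\]
the three terms, with their signs, are smaller than $0$, $46$ and $-77$. This proves (d).

Now let $y_*>0$. For frozen $y>0$, the $(x,\lambda)$ equations form a gradient system that preserves $\{x\le0,\lambda\ge0\}$. Put $y_\delta=f(-x_\delta)$ and $y_f=\Phi(-x_f)$, so that $y_*<y_\delta<y_f$. The equilibria in this quadrant are as follows.
\begin{itemize}
\item A synchronized state $\mathsf S(y)=(x_{\mathsf S}(y),0)$, where $f(x_{\mathsf S})=y$. It is a sink for $y>y_\delta$. For $y<y_\delta$ it is a saddle with stable manifold $\{\lambda=0\}$.
\item For $y<y_f$, a dispersed sink $\mathsf D(y)$, with $\Phi(x)=y$ and $-x_f<x<0$.
\item For $y_\delta<y<y_f$, a saddle, which merges with $\mathsf D$ at $y_f$.
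\end{itemize}
Thus $\mathsf D(y)$ attracts every point with $\lambda>0$ if $y<y_\delta$, and $\mathsf S(y)$ attracts every point if $y>y_f$. We use Tikhonov's theorem~\cite[Ch.~11]{Khalil}: as $a\to0$, an orbit starting in the basin of a branch of hyperbolic sinks follows the slow flow on that branch. If the slow flow converges to a hyperbolic sink, the orbit converges to the corresponding equilibrium.

Let $\epsilon$ be small. Along $X^*$, until $\lambda=\epsilon$, the derivative of $((x-x_*)^2+(y-y_*)^2/ab)^{1/2}$ is at most $3|x|\lambda^2$, and $\lambda$ grows exponentially. So this quantity is $O(\epsilon^2)$ uniformly in $a$. The orbit then jumps to $\mathsf D(y_*)$. On $\mathsf D$ the slow flow is $\dot y=-a\Psi(x)$. If $\delta>\delta_H$ it converges to $X_e$, which completes (a).

If $\delta<\delta_H$, then $\dot y>0$ on $\mathsf D$, including at the fold. Take as a section a small disc around $\mathsf D(y_\delta)$ in the plane $y=y_\delta$. The orbit $X^*$ meets it. We follow the orbits issued from the disc, letting $a\to0$ and then $\epsilon\to0$. They first track $\mathsf D$ up to $y=y_f-\epsilon$.

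To pass the fold, fix a neighborhood $O_1$ of $\mathsf D(y_f)$ on which $\dot y\ge c_1a$ with $c_1>0$, and a small neighborhood $O_2$ of the sink $\mathsf S(y_f)$. For $|y-y_f|\le2\epsilon$, the planar gradient is bounded below outside $O_1\cup O_2$. The potential is bounded, and the motion of $y$ changes it at rate $O(a)$. So the orbit spends a time at most $C(1+at)$ outside $O_1\cup O_2$ in any interval of length $t$. Until it enters $O_2$, we therefore have $y\ge y_f-\epsilon+c_1at/2-Ca$. Should $y$ reach $y_f+\epsilon$, the gradient is bounded below in $O_1$ too, and the orbit enters $O_2$ in bounded time. Hence it lands near $\mathsf S$ with $|y-y_f|\le2\epsilon$, after a time $O(\epsilon/a)$. At that moment $a\log\lambda=O(\epsilon)$.

Next, $\lambda$ falls below $\epsilon$. While it stays there, $x$ tracks $x_{\mathsf S}(y)$ and $y$ decreases towards $y_*$. We integrate $\frac d{dt}\log\lambda=c$, as in the classical entry--exit computation~\cite{DMS}. This shows that $\lambda$ returns to $\epsilon$ at $y=y_1+o(1)$, where
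\begin{equation}\label{eq:exit}
\int_{y_1}^{y_f}\frac{\delta+f'(x_{\mathsf S}(y))}{y-bx_{\mathsf S}(y)-\beta}\,dy=0 .
\end{equation}
The integrand is negative above $y_\delta$, positive below, and not integrable at $y_*$. So there is a unique solution $y_1\in(y_*,y_\delta)$. The orbit then jumps to $\mathsf D(y_1)$ and returns within $o(1)$ of the center of the disc.

It remains to show that this return map contracts. We use areas, as in~\cite{Mul}. In the coordinates $(x,\lambda,y/\sqrt{ab})$, the symmetric part of the Jacobian is $H\oplus(-a)$, where $H$ is the Jacobian of the planar system. If $h_1\ge h_2$ are the eigenvalues of $H$, areas grow at rate at most $h_1+\max(h_2,0)$. On $\mathsf S$ this rate is $\delta+f'$, and its time integral is $o(1/a)$ by~\eqref{eq:exit}. On $\mathsf D$ it is negative. The transitions contribute $o(1/a)$. One loop therefore multiplies areas by at most $e^{-c_2/a}$, with $c_2>0$. On the disc, the vector field is bounded and its normal component is of order $\sqrt a$. Applying the area bound to the vector field and a vector tangent to the disc, we find that the return map has derivative $O(a^{-1/2}e^{-c_2/a})$. Its unique fixed point is a hyperbolic attracting cycle, which visits both $x<-x_\delta$ and $x>-x_f$. This proves (c).
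\end{proof}

We finally ask whether~\eqref{eq:mf} itself has exactly periodic solutions at finite coupling. Call a cycle of~\eqref{eq:ode} \emph{regular} if, after rescaling its period to one, the map
\[
(X,T,\delta)\mapsto T^{-1}X'-\mathcal V_\delta(X),\qquad C^1(\R/\Z,\R^3)\times\R^2\to C^0(\R/\Z,\R^3),
\]
has a surjective derivative there. A hyperbolic cycle is regular, even with $\delta$ frozen. The small cycles born at a transversal Hopf point are regular too. Indeed, Lyapunov--Schmidt reduction gives the equation $\alpha\,\psi(|\alpha|^2,T,\delta)=0$ for their amplitude $\alpha\in\mathbb C$, with $\partial\psi/\partial(T,\delta)$ invertible~\cite[Ch.~VIII]{GS}.

\begin{theorem}\label{th:per}
Fix $\theta\in[0,\pi/2]$, and let $\mathcal O\subset\{\lambda>0\}$ be a regular cycle of~\eqref{eq:ode} at $\delta=\delta_0$. If $\theta=0$, assume also that
\begin{equation}\label{eq:cond}
\dot\lambda/\lambda>-a\quad\text{along }\mathcal O .
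\end{equation}
Then for every large $\bar J$ there is $\delta=\delta_0+o(1)$ such that~\eqref{eq:mf}, with $K=\bar J+\delta$, has a solution on $\R$ with periodic law. As $\bar J\to\infty$, its period and its moments $X_t$ converge to those of $\mathcal O$. If $\mathcal O$ is hyperbolic, one can take $\delta=\delta_0$. If $\theta=0$, the solution is phase-locked: almost every path $(v_t,w_t)$ is periodic with the common period.
\end{theorem}

For $\theta>0$ this applies to the large cycles of Theorem~\ref{th:ode}(c). Condition~\eqref{eq:cond} holds on the small cycles born in Theorem~\ref{th:ode}(d). Thus, for every large $\bar J$ and a suitable $\sigma$, the purely quenched mean-field equation for the cell of~\cite{HT} has a phase-locked periodic solution. The amplitude of its mean stays bounded below as $\bar J\to\infty$.

\begin{proof}
By the implicit function theorem, each $\se$ in a small closed ball of $C^0(\R/\Z,\R^3)$ determines continuously two numbers $T,\delta$ and a $T$-periodic curve $(x,y,\ell)$, $C^1$-close to $\mathcal O$, with
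\begin{equation}\label{eq:forced}
\tfrac d{dt}(x,y,\ell)=\mathcal V_\delta(x,y,\ell)+\se(t/T).
\end{equation}
In the hyperbolic case we keep $\delta=\delta_0$. From this curve we shall build a fluctuation $u$ and compute the forcing $\se'$ that self-consistency requires. Schauder's theorem will then give $\se'=\se$. All estimates are uniform in the unknowns as $\bar J\to\infty$.

\emph{The case $\theta>0$.} Let $K=\bar J+\delta$, and solve~\eqref{eq:u} with these $x$ and $\ell$, starting from zero at time $-nT$. We have
\[
\tfrac d{dt}\|u\|^2\le-2(K-\sigma-C)\|u\|^2+2\|u\|\|z\|+\nu^2\ell^2,\qquad\|z_t\|\le b\sup_{s\le t}\|u_s\|,
\]
so $\|u\|\le C$. The proof of Lemma~\ref{le:gauss}, with constant $\Lambda$, bounds $u$ in $L^8$. Both bounds also hold with $f_R$ in place of $f$, so the construction of Proposition~\ref{pr:mf} applies. The difference of two solutions decays exponentially in the norm $(\|u\|^2+\|z\|^2/ab)^{1/2}$. As $n\to\infty$ we obtain a solution on $\R$, with $T$-periodic law, that depends continuously on $\se$. It satisfies~\eqref{eq:m} with the estimate of $E_n$ in Lemma~\ref{le:noise}.

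Regard $\ell$ and $E_n$ as given. Then~\eqref{eq:m} contracts the supremum norm at rate $2(K-\sigma)$, and $\rho^{|n|}\ell^2$ solves it up to $O(1)$. Hence
\[
m_n=\rho^{|n|}\ell^2+O(1/K),\qquad E_n=2\big(\delta+F_x(x,\ell)\big)\rho^{|n|}\ell^2+O(K^{-1/2}).
\]
The bounded periodic solution $d$ of~\eqref{eq:d} with this forcing is therefore $O(K^{-3/2})$. Set
\[
\se'=\Big(\E f(x+u)-F(x,\ell),\ \ 0,\ \ \frac{2\sigma d_0+E_0}{2\ell}-\big(\delta+F_x(x,\ell)\big)\ell\Big)=O(K^{-1/2}).
\]
For fixed $\bar J$, the curves $u$ are uniformly H\"older in $L^2$ and bounded in $L^8$, so the curves $g$ are uniformly H\"older in $L^2$. The map $\se\mapsto\se'$ is thus continuous with equicontinuous range, and it has a fixed point. There, $\dot x=\E f(x+u)-y$, and $(\ell^2,d)$ solves~\eqref{eq:m0}--\eqref{eq:d}. Undoing the substitution gives a bounded solution of~\eqref{eq:m} on $\R$ whose entry of index zero is $\ell^2$. Such a solution is unique, so $\ell=\|u\|$. Hence $(x+u,y+z)$ solves~\eqref{eq:mf}.

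\emph{The case $\theta=0$.} We look for periodic paths, and add two unknowns. The first is a number $\gamma\in[-1,1]$, and we put $k=\bar J+\delta+\gamma$. The second is the covariance of a centered $T$-periodic Gaussian process $\hat u=\ell U$, subject to
\begin{equation}\label{eq:set}
\E U_t^2\le2,\qquad \E(U_t-U_s)^2\le\bar J\,|t-s|/T .
\end{equation}
The covariance kernels of $s\mapsto U_{Ts}$ form a fixed compact convex set for the uniform norm.

We work in $L^2(\R/T\Z,\ell^{-2}dt/T)$ and write $\sC$ for the covariance operator of $\hat u$. A bar denotes the average over a period. Let
\[
\chi=\dot\ell/\ell,\qquad L=\partial_t-\chi+ab(\partial_t+a)^{-1}.
\]
By~\eqref{eq:cond} we may assume $a+\chi\ge a_0>0$. For a periodic function $U$, let $Z$ be the periodic solution of $\dot Z+(a+\chi)Z=abU$. Then
\begin{equation}\label{eq:accr}
L(\ell U)=\ell(\dot U+Z),\qquad\langle\ell U,L(\ell U)\rangle=\overline{UZ}=\overline{(a+\chi)Z^2}/ab\ge0 .
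\end{equation}
So $G=(k+L)^{-1}$ exists, is compact, and has norm at most $1/k$.

\emph{Step 1: the nonlinear correction.} Let $\hat\lambda_t^2=\E\hat u_t^2$ and $\mathcal N(u)=f(x+u)-F(x,\hat\lambda)-F_x(x,\hat\lambda)u$. For each path of $\hat u$, solve
\[
(k+L)\varphi=\mathcal N(\hat u+\varphi),\qquad\text{and put }u=\hat u+\varphi .
\]
Since $\mathcal N'\le C$, this is a contracting, periodically forced planar system, and it has a unique periodic solution. We have
\[
\tfrac d{dt}|\varphi|\le-(k-C)|\varphi|+|\mathcal N(\hat u)|+ab(\partial_t+a)^{-1}|\varphi|,
\]
which gives $\|\varphi_t\|_{L^8}\le C/k$. As $\E\mathcal N(\hat u)=0$, we get $\E\varphi=G\,\E\mathcal N(u)=O(k^{-2})$ uniformly in $t$.

Let $V=\mathcal N'(u)$, viewed as a multiplication operator. Then $V\le C$, $\E V_t^2\le C$ and $\E V_t=O(1/k)$. The derivative of $\varphi$ with respect to $\hat u$ is $(k+L-V)^{-1}V$. Its expectation is
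\[
M=G\,\E V+G\,\E\big[V(k+L-V)^{-1}V\big].
\]
Since $\|(k+L-V)^{-1}\|\le2/k$ and $\E\|V\phi\|^2\le C\|\phi\|^2$, we have $\|M\|\le Ck^{-2}$. By Gaussian integration by parts, $\varphi-M\hat u$ is uncorrelated with $\hat u$. Denoting its covariance by $\sC^\perp$, we obtain
\begin{equation}\label{eq:cov}
\operatorname{Cov}(u)=(1+M)\sC(1+M)^*+\sC^\perp,\qquad\operatorname{tr}\sC^\perp\le Ck^{-2}.
\end{equation}

\emph{Step 2: an almost neutral mode.} We claim that $\sR=G(1+M)$ has spectral radius
\begin{equation}\label{eq:spr}
\operatorname{spr}\sR\ge1/(k+o(1)).
\end{equation}
In the variable $U$, we have $\sR^{-1}-k=\partial_t+P_1-P_2$, where $P_1=ab(\partial_t+a+\chi)^{-1}$ and $P_2=(1+M)^{-1}M(k+L)$. Fix a small $\epsilon>0$ and consider the circle $|\mu-2\pi in/T|=\epsilon$. The operator $P_1(\partial_t+a)$ is bounded. Expanding in Fourier series, we get $\|P_1(\partial_t-\mu)^{-1}\|\le C/(n\epsilon)$ on the circle. Fix $n$ so that this is at most $1/2$. Then $\|P_2(\partial_t-\mu)^{-1}\|=O(1/k)$. For large $k$, the circle therefore lies in the resolvent set of $\partial_t+s(P_1-P_2)$ for all $s\in[0,1]$. The rank of the Riesz projection is constant along this path~\cite{Kato}. So $\sR^{-1}$ has an eigenvalue within $\epsilon$ of $k+2\pi in/T$. Its modulus is at most $k+\epsilon+o(1)$, which proves~\eqref{eq:spr}.

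\emph{Step 3: the new covariance.} Fix an injective positive operator $\sC_0$ of trace one, in the variable $U$ and rescaled time, and a number $0<\alpha\le\bar J^{-2}$. Define $\sigma$ and $\sC'$ by
\begin{equation}\label{eq:new}
\sC'=\sigma^2G\big[(1+M)\sC'(1+M)^*+\sC^\perp+\alpha\sC_0\big]G^*,\qquad\operatorname{tr}\sC'=1,\qquad0<\sigma<1/\operatorname{spr}\sR .
\end{equation}
For $\sigma$ in this range, the first equation is solved by $\sum_{j\ge0}\sigma^{2j+2}\sR^jG(\sC^\perp+\alpha\sC_0)G^*\sR^{*j}$. The trace of this sum increases strictly from zero. It diverges at the end of the range, as one sees by testing on an eigenvector of $\sR^*$ whose eigenvalue has maximal modulus. So~\eqref{eq:new} has a unique solution, and $\sigma\le k+o(1)$ by~\eqref{eq:spr}.

Let $\ell\tilde U$ be centered Gaussian with covariance $\sC'$, and let $\tilde Z$ be associated with $\tilde U$ as in~\eqref{eq:accr}. The covariance of $(k+L)(\ell\tilde U)$ is $\sigma^2$ times the bracket in~\eqref{eq:new}. That bracket differs from $\sC'$ by $O(k^{-2})$ in trace norm. Comparing variances at time $t$ gives
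\begin{equation}\label{eq:diag}
k\tfrac d{dt}\E\tilde U^2+2k\,\E[\tilde U\tilde Z]+\E(\partial_t\tilde U+\tilde Z)^2=(\sigma^2-k^2)\,\E\tilde U^2+O(1),
\end{equation}
where the error is bounded in $L^1(dt)$. Averaging over a period,
\[
\frac{2k}{ab}\,\overline{(a+\chi)\E\tilde Z^2}+\overline{\E(\partial_t\tilde U+\tilde Z)^2}=\sigma^2-k^2+O(1)\le o(k).
\]
Both terms on the left are nonnegative. Therefore
\[
\sigma=k+o(1),\qquad\overline{\E\tilde Z^2}=o(1),\qquad\overline{\E(\partial_t\tilde U)^2}=o(k).
\]
Returning to~\eqref{eq:diag}, we find that $\frac d{dt}\E\tilde U^2$ is $o(1)$ in $L^1$. So $\E\tilde U_t^2=1+o(1)$ uniformly, and $\tilde U$ satisfies~\eqref{eq:set}.

\emph{Step 4: the fixed point.} Put $\tilde\lambda=\ell(\E\tilde U^2)^{1/2}$, $\gamma'=k-\sigma$ and
\[
\se'=\Big(F(x,\tilde\lambda)-F(x,\ell)+\bar J\,\E\varphi,\ \ 0,\ \ \ell\big[\gamma'+F_x(x,\tilde\lambda)-F_x(x,\ell)\big]\Big).
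\]
Both $\gamma'$ and $\se'$ are $o(1)$. For fixed $\bar J$ the functions $\se'$ are uniformly H\"older, whatever the value of $\alpha$.

The map $(\se,\gamma,\sC)\mapsto(\se',\gamma',\sC')$ is continuous. Indeed, under~\eqref{eq:set}, convergence of kernels implies convergence in law of the continuous paths, with bounded moments of the supremum norm. The correction $\varphi$ and its derivative depend continuously on the path and the coefficients, with polynomial growth. So $G$ and $M$ vary continuously in operator norm, and $\sC^\perp$ in trace norm. The spectral radius is continuous on compact operators. Strict monotonicity of the trace then gives the continuity of $\sigma$ and $\sC'$.

Schauder's theorem gives a fixed point for each $\alpha$. By compactness we let $\alpha\to0$ along a subsequence. In the limit $\sigma=k-\gamma=\bar J+\delta$, and~\eqref{eq:cov} and~\eqref{eq:new} give $\sC=\sigma^2G\operatorname{Cov}(u)G^*$. Hence $\eta=\sigma^{-1}(k+L)\hat u$ is a centered periodic Gaussian process with the covariance of $u$, and $(k+L)u=\sigma\eta+\mathcal N(u)$. Equation~\eqref{eq:forced} now reads
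\[
\dot x=F(x,\hat\lambda)-y+\bar J\,\E u,\qquad\dot y=a(bx-y+\beta),\qquad k-\chi+F_x(x,\hat\lambda)=\bar J .
\]
Substitution shows that $v=x+u$ and $w=y+ab(\partial_t+a)^{-1}u$ solve~\eqref{eq:mf} with $\nu=0$. Their paths are $T$-periodic, and their moments are within $o(1)$ of $(x,y,\ell)$.
\end{proof}

In summary, at strong coupling and fixed total weight, frozen and fluctuating synapses drive an FN network away from rest along the same macroscopic orbit, and~\eqref{eq:K} converts one kind of disorder into the other. The oscillations come from the feedback between the mean voltage and its dispersion. This distinguishes them from those of~\cite{LP}, where the limiting variance is a constant set by external noise. Gaussian closures with a dynamic variance have been used as approximations for noisy FN ensembles~\cite{Zaks}. Here the closure is a proved limit, and it needs no noise. Among studies of quenched networks, the closest are~\cite{TZT}, on excitable rotators with attractive and repulsive links, and~\cite{GPTW}, where a rate network with zero row sums is formally reduced to its mean and its leading eigenmodes. That reduced system depends on the sampled matrix, whereas~\eqref{eq:ode} is deterministic.

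Several problems remain open. For purely frozen weights we have shown that the large cycles are followed on arbitrarily long bounded windows as $K\to\infty$, but not for all time at fixed $K$. These cycles violate~\eqref{eq:cond}, and frozen and noisy networks may well separate on longer time scales. We have not proved that the periodic solutions of Theorem~\ref{th:per} are stable. Moderate coupling, symmetric weights and unconstrained row sums all require other arguments.

\end{document}
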